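# Sharp Arrow–Barankin–Blackwell Theorems w.r.t. Not Necessarily Closed Convex Cones in Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Arrow–Barankin–Blackwell theorem says that efficient points are limits of properly efficient points. We study it for a convex cone $K$ that need not be closed, pointed or solid, assuming that some linear functional is positive on $K$ outside its lineality space $\ell(K)$. We use the Henig-type proper efficiency of Günther, Khazayel and Tammer. For problems whose image is compact in the convex core topology, the theorem holds up to translations from an explicit set $\Delta(K)$, which is the smallest subset of $\operatorname{cl}K$ with this property. Hence, density modulo $\ell(K)$ holds for all these problems if and only if $(\operatorname{cl}K\setminus K)+(K\setminus\ell(K))$ lies in the intrinsic core of $K$. Analogous results hold for classical Henig proper efficiency and compact sets in barrelled spaces, if the functional is continuous.

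For convexlike problems with closed, compact level sets, we obtain the same sharp result with no topology on the image space. Here the cone belongs to a class containing all relatively solid cones and all closed cones in Banach spaces. Among closed cones in Fréchet spaces or in spaces of countable dimension, this class cannot be enlarged.

**Keywords** Vector optimization · Arrow–Barankin–Blackwell theorem · Henig proper efficiency · Non-closed convex cone · Intrinsic core · Order completeness

**Mathematics Subject Classification** 90C29 · 90C48 · 46A40 · 52A05

## 1 Introduction

Scalarization methods in vector optimization often produce only properly efficient solutions, so it is important to know whether these approximate all efficient ones. Given a real linear space $E$, a convex cone $K\subseteq E$, a nonempty set $\Omega$ and a function $f:\Omega\to E$, consider the problem

$$f(x)\to\min\ \text{w.r.t. }K,\qquad x\in\Omega. \tag{P}$$

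Arrow, Barankin and Blackwell [1] gave a positive answer for compact convex sets and $K=\mathbb R^m_+$. Their result (the ABB theorem) was extended to other cones and to nonconvex sets by Hartley [13] and Henig [14]. Infinite dimensional versions are due, among others, to Petschke [23], Borwein and Zhuang [6], Fu [9], Göpfert, Tammer and Zălinescu [11], Newhall and Goodrich [22], and García-Castaño and Melguizo-Padial [10]. A recent account is given by Daniilidis, De Bernardi and Miglierina [8]. As a rule, these versions require a locally convex space and a closed cone with a continuous, strictly positive functional. Results for particular sets of random variables, outside the locally convex setting, were proved by Jacka and Berkaoui [16] and Kardaras [17].

Much less is known if the cone is not closed. The closest work is by Bitran and Magnanti [5], who treated closed convex sets in finite dimension, under assumptions on recession directions and for cones with a strictly positive functional. They showed that an efficient point is a limit of points supported by such functionals, *or a translate of such a limit along a ray in the closure of the cone*. This leaves the questions of which translations are needed, and for which cones none is.

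Günther, Khazayel and Tammer [12] introduced a Henig-type proper efficiency concept for arbitrary convex cones in real linear spaces, based on the intrinsic core. They named ABB theorems for their concepts as a subject for further work. In their setting, the cone need not be closed and the image space carries no given topology. We deal with both difficulties.

Write Eff and PEff for the sets of efficient and properly efficient solutions in the sense of [12], and $\overline K$ for the closure of $K$ in the convex core topology $\tau_c$. Assume that $K\neq\ell(K):=K\cap(-K)$ and that some linear functional is positive on $K\setminus\ell(K)$. Without such a functional, PEff is always empty. We define an explicit *defect set* $\Delta(K)\subseteq\overline K$ and prove

$$f[\mathrm{Eff}]\subseteq \operatorname{cl}_{\tau_c}f[\mathrm{PEff}]+\Delta(K) \tag{1}$$

whenever $f[\Omega]$ is $\tau_c$-compact. Every vector of $\Delta(K)$ is needed for some convex problem of dimension at most three. It follows that (1) holds for all these problems with $\ell(K)$ in place of $\Delta(K)$ if and only if

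$$(\overline K\setminus K)+(K\setminus\ell(K))\subseteq\operatorname{icor}K. \tag{2}$$

As far as we know, both statements are new already in $\mathbb R^3$.

The article is organized as follows. Section 2 fixes notation and recalls the solution concepts. In Sect. 3, we introduce the defect set and prove a nonlinear separation result.

In Sect. 4, we prove (1), its sharpness and the characterization (2). We also prove their counterparts for classical Henig proper efficiency and compact sets in barrelled spaces, where the functional has to be continuous.

Section 5 concerns *sequentially solid* cones, which include all relatively solid cones and all closed cones in Banach spaces. For such cones and convexlike problems, every feasible value is approximately dominated by properly efficient values as soon as decreasing sequences in $f[\Omega]+K$ have feasible lower bounds. If the level sets are closed and compact, this yields a sharp ABB theorem in the decision space. For closed cones in Fréchet spaces or in countable dimension, we show that sequential solidness is necessary.

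Section 6 contains concluding remarks.

## 2 Preliminaries in Preordered Linear Spaces

### 2.1 Convex Sets and Convex Cones

Let $E'$ be the algebraic dual of $E$. The *core* $\operatorname{cor}S$ of a set $S\subseteq E$ consists of all $y\in S$ such that, for each $v\in E$, we have $y+[0,\varepsilon]v\subseteq S$ for some $\varepsilon>0$. The *intrinsic core* $\operatorname{icor}S$ is the core relative to the affine hull of $S$. The set $S$ is *relatively solid* if $\operatorname{icor}S\ne\emptyset$.

The *convex core topology* $\tau_c$ is generated by all seminorms on $E$. We use the following standard facts (see [12, Sect. 2], [15] and [18, Sect. 6.3]).

- Every linear functional is $\tau_c$-continuous. Every linear subspace is $\tau_c$-closed and inherits its own convex core topology. The $\tau_c$-compact sets are the compact subsets of finite dimensional subspaces.
- If $S$ is convex, then $\operatorname{cor}S=\operatorname{int}_{\tau_c}S$, and $[y,z)\subseteq\operatorname{icor}S$ for $y\in\operatorname{icor}S$ and $z\in S$. If $S$ is also relatively solid, its algebraic closure is $\operatorname{cl}_{\tau_c}S$.

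The symbol $\tau$ always denotes a Hausdorff locally convex topology on $E$, with topological dual $E^*$. If a convex set $S$ has interior points, then $\operatorname{int}_\tau\operatorname{cl}_\tau S=\operatorname{int}_\tau S$. If $(E,\tau)$ is barrelled, the core of each closed convex set equals its interior. Banach spaces, Fréchet spaces and $(E,\tau_c)$ are barrelled.

Throughout, $K\subseteq E$ is a convex cone with $0\in K$ and $K\neq\ell(K)$. We write $y\leqq_K z$ if $z-y\in K$, and we put

$$Q:=K\setminus\ell(K),\qquad L:=K-K,\qquad \overline K:=\operatorname{cl}_{\tau_c}K\subseteq L,$$

$$K^+:=\{p\in E'\mid p\ge0\text{ on }K\},\qquad K^{\&}:=\{p\in E'\mid p>0\text{ on }Q\}.$$

Then $K+Q=Q$, $Q-Q=L$, $\operatorname{icor}K\subseteq Q$ and $K^{\&}\subseteq K^+$. Linear functionals on $L$ will be extended to $E$ without comment.

### 2.2 Pareto Efficiency and Henig-type Proper Efficiency

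**Definition 2.1** Let $\bar x\in\Omega$. We write

1° $\bar x\in\mathrm{Eff}$ if $f[\Omega]\cap(f(\bar x)-Q)=\emptyset$;

2° $\bar x\in\mathrm{PEff}$ if $f[\Omega]\cap(f(\bar x)-\operatorname{icor}C)=\emptyset$ for some convex cone $C\neq\ell(C)$ with $Q\subseteq\operatorname{icor}C$;

3° $\bar x\in\mathrm{PEff}_\tau$ if $f[\Omega]\cap(f(\bar x)-\operatorname{int}_\tau D)=\emptyset$ for some convex cone $D\neq E$ with $Q\subseteq\operatorname{int}_\tau D$.

The cones $C$ in 2° are called *dilating cones*. We put $\mathrm{PEff}_c:=\mathrm{PEff}_{\tau_c}$.

By [12, Lem. 4.3, Lem. 4.4], PEff and $\mathrm{PEff}_c$ are the sets of extended and of classical Henig properly efficient solutions of [12], and

$$\mathrm{PEff}_\tau\subseteq\mathrm{PEff}_c\subseteq\mathrm{PEff}\subseteq\mathrm{Eff}.$$

We call (P) *convexlike* if $f[\Omega]+K$ is convex.

**Proposition 2.1** ([12, Prop. 5.2]) *If* (P) *is convexlike, then $\mathrm{PEff}_\tau$ is the set of all points that minimize $p\circ f$ on $\Omega$ for some $p\in K^{\&}\cap E^*$.*

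The extended concept is the classical one applied along the translates of $L$.

**Lemma 2.1** *Let $\bar x\in\Omega$ and $\Omega_{\bar x}:=\{x\in\Omega\mid f(x)\in f(\bar x)+L\}$. Then:*

1° *$\mathrm{PEff}\cap\Omega_{\bar x}$ is the set $\mathrm{PEff}_c$ of the problem with feasible set $\Omega_{\bar x}$, objective $f-f(\bar x)$ and image space $L$.*

2° *If* (P) *is convexlike, then $\bar x\in\mathrm{PEff}$ if and only if $\bar x$ minimizes $p\circ f$ on $\Omega_{\bar x}$ for some $p\in K^{\&}$.*

*Proof* 1° Any convex cone $D\subsetneq L$ whose core in $L$ contains $Q$ is a dilating cone. Conversely, let $C$ be a dilating cone and put $D:=C\cap L$. Since $L\subseteq C-C$, the core of $D$ in $L$ contains $L\cap\operatorname{icor}C$. If $y$ belongs to this core and $k\in Q$, then $y-\varepsilon k\in C$ for some $\varepsilon>0$, so $y\in C+\operatorname{icor}C=\operatorname{icor}C$. Thus, the core of $D$ in $L$ equals $L\cap\operatorname{icor}C$, which contains $Q$ but not $0$. This proves 1°.

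2° The set $f[\Omega_{\bar x}]+K=(f[\Omega]+K)\cap(f(\bar x)+L)$ is convex. Apply 1° and Proposition 2.1 in $(L,\tau_c)$. □

## 3 The Defect Set of a Convex Cone

**Definition 3.1** (*Defect set*) Put $I_\tau:=\operatorname{int}_\tau\operatorname{cl}_\tau K$ and

$$G_\tau:=\{g\in(\operatorname{cl}_\tau K)\setminus I_\tau\mid g+Q\subseteq I_\tau\},\qquad \Delta_\tau(K):=\{0\}\cup\big((\operatorname{cl}_\tau K)\setminus(Q\cup G_\tau)\big).$$

The intrinsic versions are $I:=\operatorname{icor}\overline K$ and

$$G:=\{g\in\overline K\setminus I\mid g+Q\subseteq I\},\qquad \Delta(K):=\{0\}\cup\big(\overline K\setminus(Q\cup G)\big).$$

Thus, $I$, $G$ and $\Delta(K)$ are the sets $I_\tau$, $G_\tau$ and $\Delta_\tau(K)$ computed in the space $(L,\tau_c)$.

**Lemma 3.1** *The following assertions hold:*

1° *If a nonzero $p\in K^+\cap E^*$ vanishes at a point of $G_\tau$, then $p\in K^{\&}$.*

2° *$\Delta_\tau(K)\subseteq\ell(K)$ if and only if*

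$$((\operatorname{cl}_\tau K)\setminus K)+Q\subseteq\operatorname{int}_\tau K. \tag{3}$$

3° *$\Delta(K)\subseteq\ell(K)$ if and only if* (2) *holds.*

*Proof* 1° The functional $p$ is positive on $I_\tau$. If $p(g)=0$ with $g\in G_\tau$, then $p(k)=p(g+k)>0$ for all $k\in Q$.

2° The inclusion $\Delta_\tau(K)\subseteq\ell(K)$ means that $(\operatorname{cl}_\tau K)\setminus K\subseteq G_\tau$. Since $G_\tau\cap I_\tau=\emptyset$, it implies $I_\tau\subseteq K$. Then $I_\tau=\operatorname{int}_\tau K$, and (3) follows.

Conversely, assume (3) and let $g\in(\operatorname{cl}_\tau K)\setminus K$. Then $\operatorname{int}_\tau K\neq\emptyset$, hence $I_\tau=\operatorname{int}_\tau K$, and so $g\in G_\tau$.

3° Apply 2° in $(L,\tau_c)$. □

**Remark 3.1** If $K$ is not relatively solid, (2) says that $K$ is $\tau_c$-closed. If $K$ is relatively solid, then $\overline K\setminus\operatorname{icor}K$ is the union of the proper exposed faces $\overline K\cap\ker p$, where $p\in K^+$ is not identically zero on $L$. A sum of two points of $\overline K$ lies in such a face exactly when both points do. In this case, (2) says that *each proper exposed face of $\overline K$ is contained in $K$ or disjoint from $Q$*.

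The next separation result allows a nonconvex compact set to touch $\operatorname{cl}_\tau K$ at points of $G_\tau$.

**Proposition 3.1** *Suppose that $K^{\&}\cap E^*\ne\emptyset$. Let $T\subseteq E$ be $\tau$-compact with $T\cap\operatorname{cl}_\tau K\subseteq G_\tau$. Then there is a continuous superlinear function $\psi:E\to\mathbb R$ with $\psi>0$ on $Q$ and $\psi\le0$ on $T$.*

*Proof* Fix $\varphi\in K^{\&}\cap E^*$, scaled so that $\varphi\le1$ on $T$.

First, assume that $T\cap\operatorname{cl}_\tau K=\emptyset$. The closed set $T-\operatorname{cl}_\tau K$ does not contain $0$. Hence, there is a continuous seminorm $q$ with $q(t-k)\ge1$ for all $t\in T$ and $k\in K$. The function $\psi(y):=\varphi(y)-\inf_{k\in K}q(y-k)$ has the required properties.

Now, assume that $T$ meets $\operatorname{cl}_\tau K$. Then $G_\tau\ne\emptyset$, so there is $e\in I_\tau$. Put

$$B:=\{p\in K^+\cap E^*\mid p(e)=1\}.$$

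This set contains $\varphi/\varphi(e)$. If $U$ is a symmetric neighborhood of $0$ with $e+U\subseteq\operatorname{cl}_\tau K$, then $|p|\le1$ on $U$ for all $p\in B$. Thus, $B$ is equicontinuous and weak\* compact, and $(y,p)\mapsto p(y)$ is continuous on $E\times B$.

The function $\gamma(y):=\min_{p\in B}p(y)$ is continuous. The separation theorem gives $\operatorname{cl}_\tau K=\{\gamma\ge0\}$, and therefore $\{\gamma>0\}\subseteq I_\tau$. Consequently, each $t\in T$ satisfies $\gamma(t)\le0$, and $\gamma(t)=0$ implies $t\in G_\tau$. Consider the compact set

$$R:=\{(t,p)\in T\times B\mid p(t)=\gamma(t)\}.$$

For $(t,p)\in R$, the functional $p-\gamma(t)\varphi$ belongs to $K^{\&}$. This is clear if $\gamma(t)<0$, and it follows from Lemma 3.1 (1°) if $\gamma(t)=0$. Define

$$\psi(y):=\min_{(t,p)\in R}\big(p(y)-\gamma(t)\varphi(y)\big).$$

As the minimum of an equicontinuous family of linear functionals, $\psi$ is continuous and superlinear. It is positive on $Q$ because the minimum is attained. Finally, for each $t\in T$ there is $p$ with $(t,p)\in R$, whence $\psi(t)\le\gamma(t)(1-\varphi(t))\le0$. □

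## 4 Density Results for Problems with Compact Image

### 4.1 The Sharp Form of the ABB Theorem

**Theorem 4.1** *The following assertions hold:*

1° *If $K^{\&}\cap E^*\neq\emptyset$ and $f[\Omega]$ is $\tau$-compact, then*

$$f[\mathrm{Eff}]\subseteq\operatorname{cl}_\tau f[\mathrm{PEff}_\tau]+\Delta_\tau(K).$$

2° *If $K^{\&}\ne\emptyset$ and $f[\Omega]$ is $\tau_c$-compact, then*

$$f[\mathrm{Eff}]\subseteq\operatorname{cl}_{\tau_c}f[\mathrm{PEff}]+\Delta(K).$$

*Proof* 1° Take $\bar x\in\mathrm{Eff}$, and put $\bar y:=f(\bar x)$ and $T:=\bar y-\operatorname{cl}_\tau f[\mathrm{PEff}_\tau]$. The set $T$ is compact. It lies in $\bar y-f[\Omega]$, so it is disjoint from $Q$.

Assume that $T\cap\Delta_\tau(K)=\emptyset$. Then $T\cap\operatorname{cl}_\tau K\subseteq G_\tau$, and Proposition 3.1 provides a function $\psi$. The set $D:=\{\psi>0\}\cup\{0\}$ is a convex cone with $D\ne E$ and $\operatorname{int}_\tau D=\{\psi>0\}\supseteq Q$.

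The function $h(x):=\psi(\bar y-f(x))$ attains its maximum on $\Omega$. If $f(x)-f(x')\in\operatorname{int}_\tau D$, then

$$h(x')\ge h(x)+\psi(f(x)-f(x'))>h(x).$$

Hence, every maximizer of $h$ belongs to $\mathrm{PEff}_\tau$. Since $\psi\le0$ on $T$, the maximum is at most $0=h(\bar x)$. So $\bar x$ is itself a maximizer, and $0\in T\cap\Delta_\tau(K)$, a contradiction.

2° Given $\bar x\in\mathrm{Eff}$, apply 1° in $(L,\tau_c)$ to the problem from Lemma 2.1 (1°). Its image $(f[\Omega]-f(\bar x))\cap L$ is compact, and $\bar x$ is efficient for it. □

**Remark 4.1** If $K$ is $\tau$-closed and pointed, then $\Delta_\tau(K)=\{0\}$, and 1° reduces to the known density theorem (see [8, Th. 2.1] for convex sets, and [22] for nonconvex ones).

The next theorem shows that no vector can be removed from the defect sets. By a *test problem* we mean (P) with $f=\mathrm{id}$ and a nonempty, compact, convex subset $\Omega$ of a linear subspace of $E$ of dimension at most three.

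**Theorem 4.2** *The following assertions hold:*

1° *If $\Gamma\subseteq\overline K$ and $\mathrm{Eff}\subseteq\operatorname{cl}_{\tau_c}\mathrm{PEff}+\Gamma$ for every test problem, then $K^{\&}\neq\emptyset$ and $\Delta(K)\subseteq\Gamma$.*

2° *Let $(E,\tau)$ be barrelled. If $\Gamma\subseteq\operatorname{cl}_\tau K$ and $\mathrm{Eff}\subseteq\operatorname{cl}_\tau\mathrm{PEff}_\tau+\Gamma$ for every test problem, then $K^{\&}\cap E^*\neq\emptyset$ and $\Delta_\tau(K)\subseteq\Gamma$.*

*Proof* In case 1°, put $V:=L$ and $\Pi:=K^{\&}$. In case 2°, put $V:=E$ and $\Pi:=K^{\&}\cap E^*$, and let $\overline K$, $I$, $G$, $\Delta(K)$, PEff stand for their $\tau$-versions. In both cases:

- $I$ is the core of $\overline K$ in $V$;
- each $p\in\Pi$ is nonnegative on $\overline K$;
- each properly efficient point of a convex set $\Omega\subseteq V$ minimizes some $p\in\Pi$ on $\Omega$ (by Lemma 2.1 or Proposition 2.1).

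The problem with $\Omega=\{0\}$ gives $\Pi\ne\emptyset$ and $0\in\Gamma$. Let $0\ne g\in\Delta(K)$, and note that $g\notin Q$. It suffices to find a test problem with

$$0\in\mathrm{Eff}\qquad\text{and}\qquad(\operatorname{cl}\mathrm{PEff})\cap(-\overline K)\subseteq\{-g\}, \tag{4}$$

because then $0\in\operatorname{cl}\mathrm{PEff}+\Gamma$ forces $g\in\Gamma$.

Suppose that $g\in I$, and take $\Omega:=[-g,0]$. For $k\in Q$, we have $g-\varepsilon k\in\overline K$ for some $\varepsilon>0$. So $p(g)>0$ for all $p\in\Pi$. Hence, $\mathrm{PEff}\subseteq\{-g\}$, and (4) holds.

Suppose that $g\notin I$. Since $g\notin G$, there is $k\in Q$ with $g+k\in\overline K\setminus I$. By convexity, there is $v\in V$ with $g+k+tv\notin\overline K$ for all $t>0$. Define the compact convex sets

$$P:=\{g+sk+tv\mid s^2\le t\le s\},\qquad\Omega:=-[0,1]\cdot P.$$

In the definition of $P$ we have $s\in[0,1]$. If $g+sk+tv\in P\cap\overline K$, then adding $(1-s)k$ shows that $t=0$, and so $s=0$. Thus, $P\cap\overline K=\{g\}$. It follows that $\Omega\cap(-\overline K)=[-g,0]$ and $0\in\mathrm{Eff}$.

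Assume that $-\lambda y$, with $y\in P$ and $0\le\lambda<1$, minimizes some $p\in\Pi$ on $\Omega$. Let $m\ge0$ be the maximum of $p$ on $[0,1]\cdot P$. Then $m=\lambda p(y)\le\lambda m$, so $m=0$. In particular,

$$p(g)+s\,p(k)+s^2p(v)\le0\quad\text{for all }s\in[0,1].$$

This is impossible, because $p(g)\ge0$ and $p(k)>0$. Therefore, PEff lies in the closed set $-P$, and (4) follows. □

### 4.2 Characterization of the Ordering Cones

Values that differ by an element of $\ell(K)$ are equivalent for the preorder $\leqq_K$. The natural density statement is therefore the one modulo $\ell(K)$.

**Theorem 4.3** *The following assertions are equivalent:*

1° *$K^{\&}\ne\emptyset$ and $(\overline K\setminus K)+(K\setminus\ell(K))\subseteq\operatorname{icor}K$.*

2° *$f[\mathrm{Eff}]\subseteq\operatorname{cl}_{\tau_c}f[\mathrm{PEff}]+\ell(K)$ whenever $f[\Omega]$ is $\tau_c$-compact.*

3° *The inclusion in* 2° *holds for every test problem.*

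**Theorem 4.4** *If $(E,\tau)$ is barrelled, the following assertions are equivalent:*

1° *$K^{\&}\cap E^*\ne\emptyset$ and $((\operatorname{cl}_\tau K)\setminus K)+(K\setminus\ell(K))\subseteq\operatorname{int}_\tau K$.*

2° *$f[\mathrm{Eff}]\subseteq\operatorname{cl}_\tau f[\mathrm{PEff}_\tau]+\ell(K)$ whenever $f[\Omega]$ is $\tau$-compact.*

3° *The inclusion in* 2° *holds for every test problem.*

*Proof of Theorems 4.3 and 4.4* Lemma 3.1 and Theorem 4.1 give 1° ⇒ 2°, and 2° ⇒ 3° is obvious. Theorem 4.2 with $\Gamma:=\ell(K)$ and Lemma 3.1 give 3° ⇒ 1°. □

For $\tau=\tau_c$, Theorem 4.4 settles the case of $\mathrm{PEff}_c$. The condition is (2) with $\operatorname{cor}K$ in place of $\operatorname{icor}K$.

**Remark 4.2** If $K$ is not pointed, the summand $\ell(K)$ in Theorem 4.3 (2°) can be dropped only in a trivial case. Indeed, dropping it forces $\Delta(K)=\{0\}$. Then $I=\operatorname{icor}K$ by the proof of Lemma 3.1, and any $0\neq g\in\ell(K)$ lies in $G$. So $Q=g+Q=\operatorname{icor}K$, and $\mathrm{PEff}=\mathrm{Eff}$ for every problem.

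**Example 4.1** Let $\overline K=\mathbb R^m_+$ with $m\ge3$. Any two facets of the orthant share a nonzero point. By Remark 3.1, exactly two such cones satisfy (2), namely $\mathbb R^m_+$ and $(\operatorname{int}\mathbb R^m_+)\cup\{0\}$. Thus, among all cones between these two, only Pareto efficiency and weak Pareto efficiency admit the ABB theorem.

For instance, let $1<r<m$, and let $Q$ consist of the nonnegative vectors with at least $r$ positive coordinates. Then $G=\emptyset$, and $\Delta(K)$ consists of all nonnegative vectors with fewer than $r$ positive coordinates.

In contrast, the nonzero proper faces of the Lorentz cone are rays. Hence, every convex cone whose closure is the Lorentz cone satisfies (2).

**Example 4.2** The positive cone of $L^p[0,1]$, $1\le p<\infty$, has empty interior. By Theorem 4.4, the classical density theorem for norm compact sets fails for every dense convex subcone other than the positive cone itself. This applies to the cone formed by $0$ and the almost everywhere positive functions, which defines efficiency w.r.t. the quasi-relative interior (see [2]).

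**Example 4.3** Let $K$ be relatively solid with $L\neq E$ and $\dim L\ge2$, and put $P_0:=(\operatorname{icor}K)\cup\{0\}$. The cone $P_0$ satisfies condition 1° of Theorem 4.3. It is neither $\tau_c$-closed nor solid, so it violates (3) for $\tau=\tau_c$. Hence, the concept of [12] has the density property for strictly more cones than the classical one.

By [12, Lem. 2.4], $P_0^{\&}=K^+\setminus\ell(K^+)$. Thus, for every such $K$, there is a test problem in which the minimizers of functionals from $K^+\setminus\ell(K^+)$ are not dense in the set of weakly efficient points defined by $\operatorname{icor}K$.

## 5 Density Results without a Topology on the Image Space

Sets that are $\tau_c$-compact are finite dimensional. We now replace compactness of the image by a condition on the order.

### 5.1 Sequentially Solid Cones

**Definition 5.1** (*Sequential solidness*) The cone $K$ is *sequentially solid* if there is a seminorm $\rho$ on $L$ with the following property. For every sequence $(v_n)_{n\ge1}$ in $L$ with $\rho(v_n)\le2^{-n}$, there is $w\in K$ with $v_n\leqq_K w$ for all $n$.

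This is the property behind the classical automatic continuity of positive functionals (see Namioka [21]). Related conditions for normed lattices are studied in [3].

**Lemma 5.1** *The following assertions hold:*

1° *Every relatively solid, convex cone is sequentially solid.*

2° *Every closed convex cone in a Banach space is sequentially solid.*

3° *If $\rho$ is as in Definition 5.1, then every $p\in K^+$ is $\rho$-continuous on $L$.*

*Proof* 1° For $e\in\operatorname{icor}K$, let $\rho$ be the Minkowski functional of $(e-K)\cap(K-e)$ in $L$. Then $\rho(v)<1$ implies $v\leqq_K e$.

2° Put $\rho(v):=\inf\{\|a\|+\|b\|\mid v=a-b,\ a,b\in K\}$. If $\rho(v_n)\le2^{-n}$, then $v_n\leqq_K a_n$ for some $a_n\in K$ with $\|a_n\|\le2^{1-n}$. Take $w:=\sum_n a_n$.

3° Otherwise, there are $v_n\in L$ with $\rho(v_n)\le2^{-n}$ and $p(v_n)\ge n$. Such a sequence has no upper bound. □

**Definition 5.2** For $y\in E$, put $\Omega(y):=\{x\in\Omega\mid f(x)\in y-\overline K\}$. Problem (P) is called

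- *order complete* if $\bigcap_n\Omega(z_n)\ne\emptyset$ for every $\leqq_K$-decreasing sequence $(z_n)$ in $f[\Omega]+K$;
- *level compact* if $\Omega$ is endowed with a topology in which every set $\Omega(y)$ is closed and compact.

Level compact problems are order complete. Order completeness is a sequential form, for $f[\Omega]+K$, of the cone completeness used to prove the existence of efficient points (see Luc [20, Ch. 2]).

### 5.2 Existence and Density of Properly Efficient Solutions

**Theorem 5.1** *Suppose that $K$ is sequentially solid, $\varphi\in K^{\&}$, and* (P) *is order complete. Assume that* (P) *is convexlike or that $\varphi\circ f$ is bounded from below. Then, for every $\bar x\in\Omega$, there are $w\in K$ and $x_n\in\mathrm{PEff}$ such that*

$$f(x_n)\leqq_K f(\bar x)+2^{-n}w\quad\text{for all }n\ge1.$$

The iteration in Step 2 below is that of Bishop and Phelps [4] and Brezis and Browder [7]. Here the iterates need not converge, and a lower bound of a perturbed sequence takes the place of their limit.

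*Proof* We may assume that $f(\bar x)=0$ and, by Lemma 5.1 (3°), that $|\varphi|\le\rho$ on $L$. Put

$$S:=(f[\Omega]+K)\cap L,\qquad d(y):=\inf_{k\in K}\rho(y+k)\quad(y\in L).$$

Then $0\in S=S+K$. The function $d$ is sublinear, $\rho$-continuous and zero on $-\overline K$. Applying Definition 5.1 to $2^n(v_n+k_n)$ with suitable $k_n\in K$, we obtain

$$d(v_n)<4^{-n}\text{ for all }n\ge1\quad\Longrightarrow\quad\exists\,w\in K\ \forall\,n\ge1:\ v_n\leqq_K2^{-n}w. \tag{5}$$

For $\delta>0$, define

$$C_\delta:=\{v\in L\mid d(-v)\le\delta\varphi(v)\}.$$

This is a $\rho$-closed convex cone containing $\overline K$, and $\varphi\ge0$ on it. Each $k\in Q$ satisfies the defining inequality strictly, while $-k\notin C_\delta$. Hence, $C_\delta$ is a dilating cone, and $\varphi>0$ on $\operatorname{icor}C_\delta$.

*Step 1. There is $M\ge1$ such that, for $0<\delta<1/M$,*

$$\varphi(y)\ge-M\quad\text{and}\quad d(y)\le\delta M\qquad\text{for all }y\in S\cap(-C_\delta). \tag{6}$$

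The second inequality follows from the first, since $d(y)\le-\delta\varphi(y)$ on $-C_\delta$. The first is clear if $\varphi\circ f$ is bounded from below. So let $S$ be convex.

We claim that $\varphi$ is bounded from below on $\{y\in S\mid d(y)\le1\}$. Otherwise, this set contains points $y_n$ with $\varphi(y_n)\le-5^n$. By (5), there is $w\in K$ with $5^{-n}y_n\leqq_K2^{-n}w$ for all $n$. The points

$$z_N:=\sum_{n=1}^N5^{-n}y_n+2^{-N}w$$

belong to $S$, because $S$ is convex and $0\in S=S+K$. They decrease, since $z_N-z_{N-1}=5^{-N}y_N-2^{-N}w$. By order completeness, $(\varphi(z_N))$ is bounded from below. This contradicts $\varphi(z_N)\le-N+\varphi(w)$ and proves the claim.

Let $-M\le-1$ be a lower bound as in the claim, and let $y\in S\cap(-C_\delta)$. If $d(y)>1$, then $y':=y/d(y)\in S\cap(-C_\delta)$, and so $1=d(y')\le-\delta\varphi(y')\le\delta M<1$. Hence, $d(y)\le1$, and (6) follows.

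*Step 2. For $0<\delta<1/M$, there is $x\in\mathrm{PEff}$ with $f(x)\in S\cap(-C_\delta)$.*

Starting from $y_0:=0$, define $S_n:=S\cap(y_n-C_\delta)$ and choose $y_{n+1}\in S_n$ with $\varphi(y_{n+1})<\inf_{S_n}\varphi+4^{-n-1}$. The sets $S_n$ decrease, and the infima are finite by (6). Thus,

$$0\le\varphi(y_n)-\varphi(y)<4^{-n}\quad\text{for all }y\in S_n,\ n\ge1. \tag{7}$$

In particular, $d(y_{n+1}-y_n)\le\delta\varphi(y_n-y_{n+1})<4^{-n}$. By (5), there is $w\in K$ with $y_{n+1}-y_n\leqq_K2^{-n}w$ for all $n\ge1$. Hence, $z_n:=y_n+2^{1-n}w$, $n\ge1$, is a decreasing sequence in $S$.

By order completeness, there is $x\in\Omega$ such that $a:=f(x)$ satisfies $z_m-a\in\overline K$ for all $m$. In particular, $a\in L$, and so $a\in S$. For $m>n\ge0$, we have

$$y_n-a+2^{1-m}w=(y_n-y_m)+(z_m-a)\in C_\delta.$$

Letting $m\to\infty$ gives $a\in S_n$ for every $n\ge0$.

If there were a point $b\in f[\Omega]\cap(a-\operatorname{icor}C_\delta)$, it would also belong to every $S_n$. Then (7) would give

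$$0<\varphi(a)-\varphi(b)\le\varphi(y_n)-\varphi(b)<4^{-n}\quad\text{for all }n\ge1,$$

which is impossible. Thus, $x\in\mathrm{PEff}$.

*Step 3.* Apply Step 2 with $\delta<4^{-n}/M$. By (6), we get $x_n\in\mathrm{PEff}$ with $d(f(x_n))<4^{-n}$. Now (5) completes the proof. □

If $K$ and $f[\Omega]+K$ are both relatively solid, as in [12, Th. 5.2], the approximating solutions can be obtained by linear scalarization on all of $\Omega$.

**Corollary 5.1** *Suppose that $K$ and $f[\Omega]+K$ are relatively solid, $K^{\&}\ne\emptyset$, and* (P) *is convexlike and order complete. Then, for every $\bar x\in\Omega$, there is $v\in E$ such that, for each $t\in(0,1]$, some $x_t\in\mathrm{PEff}_c$ satisfies $f(x_t)\leqq_K f(\bar x)+tv$.*

*Proof* Put $A:=f[\Omega]+K$, and fix $y^0\in\operatorname{icor}A$ and $e\in\operatorname{icor}K$. Then $y^0+e\in[y^0,y^0+2e)\subseteq\operatorname{icor}A$. With $v:=y^0+e-f(\bar x)$, we get $y_t:=f(\bar x)+tv\in\operatorname{icor}A$ and $y_t-te\in A$. For any $w\in K$, we have $2^{-n}w\leqq_K te$ for large $n$. So Theorem 5.1 yields $x_t\in\mathrm{PEff}$ with $f(x_t)\leqq_K y_t$.

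Given $k\in\operatorname{icor}K$, choose $\lambda\in(0,1)$ with $k':=k-\lambda(y_t-f(x_t))\in K$. Then

$$f(x_t)+k=\lambda y_t+(1-\lambda)\Big(f(x_t)+\frac{k'}{1-\lambda}\Big)\in\operatorname{icor}A.$$

By [12, Th. 5.5 (1°)], any $x\in\mathrm{PEff}$ with $f(x)+\operatorname{icor}K\subseteq\operatorname{icor}A$ minimizes $p\circ f$ on $\Omega$ for some $p\in K^{\&}$. Hence, $x_t\in\mathrm{PEff}_c$. □

We can now prove the sharp ABB theorem in the decision space.

**Theorem 5.2** *Suppose that $K$ is sequentially solid and $K^{\&}\neq\emptyset$. Then every convexlike, level compact problem satisfies*

$$f[\mathrm{Eff}]\subseteq f[\operatorname{cl}\mathrm{PEff}]+\Delta(K),$$

*where the closure is taken in $\Omega$. The set $\Delta(K)$ is the smallest subset of $\overline K$ with this property. In particular, it can be replaced by $\ell(K)$ if and only if* (2) *holds.*

*Proof* We first show that

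$$\forall\,x\in\Omega\ \ \exists\,\hat x\in\operatorname{cl}\mathrm{PEff}:\quad f(x)-f(\hat x)\in\overline K. \tag{8}$$

By Theorem 5.1, there is $w\in K$ such that the sets $\Omega(f(x)+2^{-n}w)\cap\operatorname{cl}\mathrm{PEff}$ are nonempty. They are closed, compact and decreasing, so they have a common point $\hat x$. Since $\overline K$ is $\tau_c$-closed, (8) follows.

Let $\bar x\in\mathrm{Eff}$ and $\bar y:=f(\bar x)$. Note that $\bar y-f[\Omega]$ is disjoint from $Q$.

Suppose that $\bar y-f(x)\in I$ for some $x\in\Omega$, and choose $\hat x$ by (8). Then $g:=\bar y-f(\hat x)\in I+\overline K=I$. So $g\notin Q\cup G$, and $g\in\Delta(K)$.

Otherwise, the convex set $S:=(f[\Omega]+K-\bar y)\cap L$ is disjoint from $-I$. Apply (8) to $\bar x$, and put $g:=\bar y-f(\hat x)\in\overline K\setminus Q$. If $g\notin G$, then again $g\in\Delta(K)$.

If $g\in G$, then $I\neq\emptyset$, and we can separate $S$ from $-I$ in $L$. Since $0\in S$ and $I$ is invariant under positive scalars, we obtain a nonzero $p\in L'$ that is nonnegative on both $S$ and $\overline K$. From $-g\in S$ we get $p(g)=0$. Lemma 3.1 (1°), applied in $(L,\tau_c)$, gives $p\in K^{\&}$. By Lemma 2.1 (2°), $\bar x\in\mathrm{PEff}$, and the translation $0\in\Delta(K)$ suffices.

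Test problems are convexlike and level compact in the Euclidean topology. So the remaining assertions follow from Theorem 4.2 (1°) and Lemma 3.1 (3°). □

**Corollary 5.2** *Let $E$ be any real topological linear space, and let $K$ be closed, pointed and relatively solid with $K^{\&}\neq\emptyset$. If $\Omega\subseteq E$ is compact and convex and $f=\mathrm{id}$, then* PEff *is dense in* Eff.

*Proof* The cone $K$ is algebraically closed and relatively solid. Hence, $\overline K=K$, $\Delta(K)=\{0\}$, and (P) is level compact. □

Corollary 5.2 needs neither local convexity nor continuous functionals. It applies, for example, to the positive cone of $L^\infty[0,1]$ with convergence in measure, where the topological dual is $\{0\}$.

The extended concept of [12] is essential in Theorems 5.1 and 5.2, as the next example shows.

**Example 5.1** Let $c_{00}$ be the space of finitely supported sequences, $E:=\mathbb R\times c_{00}$ and $K:=\mathbb R_+\times\{0\}$. Put $\Omega:=c_{00}\cap[0,1]^{\mathbb N}$ and $f(t):=(-\sum_n\sqrt{t_n},\,t)$. The problem is convexlike. It is level compact in the product topology, since each level set has at most one point.

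Any $p\in K^{\&}$ has the form $p(r,t)=\alpha r+\sum_n\beta_nt_n$ with $\alpha>0$. Slightly increasing a zero coordinate of $t$ decreases $p(f(t))$. Hence, $\mathrm{PEff}_c=\emptyset$, whereas $\mathrm{PEff}=\Omega$.

### 5.3 Necessity of Sequential Solidness

**Theorem 5.3** *Suppose that either*

(a) *$E$ has countable dimension and $K$ is $\tau_c$-closed, or*

(b) *$E$ is a Fréchet space and $K$ is closed.*

*Then the following assertions are equivalent:*

1° *$K$ is sequentially solid and $K^{\&}\neq\emptyset$.*

2° *$\mathrm{PEff}\ne\emptyset$ for every convexlike, order complete problem.*

3° *$\mathrm{PEff}\ne\emptyset$ for every convexlike, level compact problem.*

*In case* (a), *they imply that $K$ is relatively solid.*

*Proof* Theorem 5.1 gives 1° ⇒ 2°, and 2° ⇒ 3° is clear. Assume 3°. A problem with one feasible point shows that $K^{\&}\neq\emptyset$. Fix $k\in Q$, and note that $\overline K=K$.

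In both constructions below, $\Omega\subseteq[0,1]^{\mathbb N}$ carries the product topology and $f[\Omega]\subseteq L$. By Lemma 2.1 (2°), a properly efficient solution then minimizes $p\circ f$ on $\Omega$ for some $p\in K^{\&}$.

*Case* (a). Assume that $K$ is not relatively solid. Choose $b_1=k,b_2,\ldots$ in $K$ spanning $L$, and put

$$e_n:=b_1+\dots+b_n,\qquad L_n:=\{y\in L\mid\exists\,\lambda>0:\ -\lambda e_n\leqq_K y\leqq_K\lambda e_n\}.$$

The subspaces $L_n$ increase to $L$. None of them equals $L$, because $e_n\notin\operatorname{icor}K$. Choose $u_n\in K\setminus L_n$ and define

$$\Omega:=c_{00}\cap[0,1]^{\mathbb N},\qquad f(t):=\sum_n(t_n^2u_n-t_nk).$$

This problem is convexlike. If $\Omega(y)\neq\emptyset$, then $y\in L_m$ for some $m$. For $t\in\Omega(y)$, we have

$$0\leqq_K t_n^2u_n\leqq_K y+\Big(\sum_jt_j\Big)k\in L_m.$$

Hence, $t_n^2u_n\in L_m$, and so $t_n=0$ for $n\ge m$. Thus, $\Omega(y)$ is a closed subset of a finite dimensional cube, and (P) is level compact. For any $p\in K^{\&}$, slightly increasing a zero coordinate of $t$ decreases $p(f(t))$. So $\mathrm{PEff}=\emptyset$, a contradiction.

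*Case* (b). Assume that $K$ is not sequentially solid. Let $q_1\le q_2\le\dots$ be seminorms generating the topology. For $u\in K$, put

$$\rho_j(u):=\inf\{q_j(a)\mid u\leqq_K a\}.$$

These functions are monotone and positively homogeneous. Put $U_i:=\{u\in K\mid q_i(u)\le1\}$.

We claim that, for each $i$, there is $j(i)$ such that $\rho_{j(i)}$ is unbounded on $U_i$. Otherwise, there are $i$ and constants $c_j$ with $\rho_j<c_j$ on $U_i$ for all $j$. Put

$$\rho(v):=\inf\{q_i(a)+q_i(b)\mid v=a-b,\ a,b\in K\},$$

and choose $j_n\to\infty$ so slowly that $\sum_n2^{-n}c_{j_n}<\infty$. If $\rho(v_n)\le2^{-n}$, there are $a_n\in2^{1-n}U_i$ and $b_n\in K$ with $v_n\leqq_K a_n\leqq_K b_n$ and $q_{j_n}(b_n)\le2^{1-n}c_{j_n}$. The series $\sum_nb_n$ converges to an upper bound of $(v_n)$ in $K$. So $K$ is sequentially solid, contrary to our assumption. This proves the claim.

Let $(i_n)$ be a sequence with $1\le i_n\le n$ that takes each positive integer value infinitely often. For fixed $n$, use the claim to choose successively $v_i\in K$, $i=i_n,\dots,n$, with

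$$q_i(v_i)\le\frac{4^{-n}}n,\qquad\rho_{j(i)}(v_i)\ge2^n\Big(1+\sum_{i_n\le l<i}q_i(v_l)\Big).$$

Their sum $u_n$ satisfies

$$q_{i_n}(u_n)\le4^{-n},\qquad\rho_{j(i)}(u_n)\ge2^n\max\{1,q_i(u_n)\}\quad(i_n\le i\le n). \tag{9}$$

Consider the convexlike problem given by

$$\Omega:=\Big\{t\in[0,1]^{\mathbb N}\ \Big|\ \sum_nt_nq_i(u_n)<\infty\text{ for all }i\Big\},\qquad f(t):=\sum_nt_n(u_n-2^{-n}k).$$

If $t\in\Omega(y)$, then $t_nu_n\leqq_K y+k$ for all $n$. Using the first part of (9) for $i<i_n$ and the second for $i\ge i_n$, we get

$$t_nq_i(u_n)\le2^{-n}\big(1+q_{j(i)}(y+k)\big)\quad\text{whenever }n\ge i.$$

These inequalities define a compact subset of $\Omega$ on which the series for $f$ converges uniformly. So $f$ is continuous on this subset, and $\Omega(y)$ is closed in it. Hence, (P) is level compact.

Let $p\in K^{\&}$. Then $p$ is bounded on some $U_i$. Otherwise, there would be $a_i\in2^{-i}U_i$ with $p(a_i)\ge i$, although $\sum_ia_i$ is an upper bound of all $a_i$. By (9), we have $p(u_n)<2^{-n}p(k)$ for all large $n$ with $i_n=i$. A minimizer $t$ of $p\circ f$ must have $t_n=1$ for all these $n$. Then $u_n\leqq_K f(t)+k$, and (9) gives $2^n\le q_{j(i)}(f(t)+k)$ for infinitely many $n$, which is impossible. Thus, $\mathrm{PEff}=\emptyset$, a contradiction. □

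## 6 Conclusions

For every convex cone with $K\ne\ell(K)$ and $K^{\&}\neq\emptyset$, we determined the translations needed in the ABB theorem for problems with $\tau_c$-compact image. Density modulo $\ell(K)$ is equivalent to the rule (2). The corresponding rule for classical Henig proper efficiency uses the core instead of the intrinsic core, which identifies the cones gained by the concept of [12]. These results are maximal in the spirit of Klee's separation theorems [19]: the class of admissible cones cannot be enlarged.

For sequentially solid cones and convexlike, level compact problems, the same defect set governs density in the decision space. We proved that sequential solidness is necessary only for closed cones in Fréchet spaces and in countable dimension. Whether it is necessary for all $\tau_c$-closed cones remains open.
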